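# Reachability in Parametric Timed Broadcast Protocols: Decidability Frontiers over Static Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parametric timed broadcast protocol (PTBP) is run by identical timed processes that broadcast to their neighbours in a graph. Reachability in timed networks of this kind has been studied for a few families of graphs, such as cliques and stars. We consider every class of finite, undirected, static topologies. With one clock per process and no parameter, reachability is decidable if and only if the connected components of the graphs in the class have bounded neighbourhood diversity. The same frontier governs the existence of a parameter valuation for bounded lower-bound/upper-bound (L/U) protocols whose reception guards contain no parameter. For these protocols, the frontier moves to components of bounded size if there are two or more clocks, or if one topology must reach the target for all valuations in a domain with open bounds. Finally, if parameters may guard receptions, existence is undecidable as soon as some graph of the class has an edge, even with one clock and only upper-bound parameters. This last result uses a recent theorem of Tan and Wang and corrects an earlier decidability claim for cliques.

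**Keywords:** parameterized systems, parametric timed model checking, broadcast networks, neighbourhood diversity

## 1 Introduction

The designer of a network protocol usually knows neither the network on which it will run nor the final values of its timeouts. André, Delahaye, Fournier and Lime [ADFL19] introduced *parametric timed broadcast protocols* (PTBP) to treat both unknowns together. Every node runs the same parametric timed automaton (PTA) [AHV93] and communicates by broadcast.

What can be verified in such a model depends on the communication topology. Without parameters, one-clock reachability is decidable on cliques and on stars, and undecidable on stars whose rays have two edges [ADRST11]. With parameters, [ADFL19] studies cliques and freely reconfigurable networks, with special attention to the L/U restriction [HRSV02]. It leaves other topologies, such as graphs of bounded width, for future work. These results treat one family at a time and do not identify the property of a family that makes verification possible.

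**Contributions.** We identify this property for static topologies. Two vertices are *twins* if every other vertex is adjacent to both or to neither. The *neighbourhood diversity* of a graph is its number of classes of twins [Lam12]. Let $\mathcal C$ be any nonempty class of finite undirected graphs. We assume neither closure properties nor computability of $\mathcal C$. Our main result (Theorem 3) is the following.

> Reachability over $\mathcal C$ for one-clock protocols without parameters is decidable if and only if the connected components of the graphs of $\mathcal C$ have bounded neighbourhood diversity.

The problem is thus decidable on complete $k$-partite graphs and on graphs of vertex cover number at most $k$, for each $k$. It is undecidable on threshold graphs, and even on cliques from which a perfect matching has been removed.

We then locate the frontiers for the reachability problems of [ADFL19], in which parameters range over bounded intervals. Call an L/U protocol *proper* if no parameter occurs in the guard of a reception.

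- For proper one-clock L/U protocols, EF-existence has the frontier above. So does EF-universality with closed bounds (Theorem 3).
- For proper L/U protocols with two or more clocks, both problems are decidable exactly when the components have bounded size. The same holds for EF-universality with one clock when open bounds are allowed (Theorem 4).
- For arbitrary one-clock protocols, EF-existence is decidable exactly when no graph of $\mathcal C$ has an edge (Theorem 5).

Undecidability in the last item needs only upper-bound parameters. Hence the decidability of EF-existence for L/U protocols on cliques [ADFL19, Lemma 5] fails without an additional hypothesis, such as properness. The cause is that a node can test the negation of a guard by failing to receive a message.

The main undecidability proof has two parts. First, a graph of large neighbourhood diversity contains two sequences of vertices whose adjacency gives one inequality between indices. Clock values give the opposite inequality, and together they define a successor function. Second, this simulation needs a unique leader, and anonymous nodes cannot distinguish a graph from its coverings [Ang80]. We choose a subgraph that is extremal for $\mathcal C$, so that a component with two leaders would contain a larger induced matching than $\mathcal C$ permits.

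**Related work.** The closest work is that of Abdulla, Delzanno, Rezine, Sangnier and Traverso [ADRST11]. We use their results on cliques, and our classification includes their dense-time results on stars. Untimed broadcast networks on restricted topologies are studied in [DSZ10, DSZ11]. We borrow from [DSZ10] the idea of checking a neighbourhood by counting replies. The idea of linking processes through equal clock values comes from [ADM04]. Lemmas 4 and 8 are variants of known Ramsey-type statements (see [CFKP20] and [DOOV96] respectively), and we prove the forms that we need.

For a single L/U-PTA, EF-universality is decidable when the bounds are closed [ALR22]. Lemma 11 extends this to open bounds, a case that we have not found in the literature. It generalizes robust reachability [Pur00, DDMR08], in which all guards are enlarged. Timed networks with lossy broadcast or location guards [AJKS25, AJL26] have no static topology and are outside our classification.

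**Outline.** Section 2 presents the model. Sections 3 and 4 prove the two directions of the main result. Section 5 treats several clocks and open bounds, and Section 6 treats parameters in receptions. Section 7 summarizes the results in Table 1.

## 2 Definitions

### 2.1 Notations

Graphs are finite, simple and undirected. We write $K_n$ for the clique on $n$ vertices and $\mathrm{nd}(G)$ for the neighbourhood diversity of $G$. Being twins is an equivalence relation. Each class is a clique or an independent set, and two classes are joined by all possible edges or by none [Lam12]. Passing to an induced subgraph does not increase $\mathrm{nd}$.

An *induced matching* is a set of pairwise disjoint edges whose endpoints span no other edge. We write $\mathrm{im}(G)$ for the largest size of an induced matching of $G$.

Throughout, $\mathcal C$ is a nonempty class of nonempty graphs, and $\mathcal C^\circ$ is the class of their connected induced subgraphs. Size, or neighbourhood diversity, is bounded on $\mathcal C^\circ$ exactly when it is bounded on the components of the graphs of $\mathcal C$.

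### 2.2 Parametric timed broadcast protocols

**Definition 1 ([ADFL19]).** A *PTBP* $\mathcal N$ has finite sets of states, clocks, messages and parameters, an initial state $q_0$, and finitely many edges. An edge consists of a source state, a guard, an action, a set of clocks to reset, and a target state.

- A guard is a conjunction of atoms $x\bowtie a$. Here $x$ is a clock, ${\bowtie}\in\{<,\le,=,\ge,>\}$, and $a$ is a nonnegative rational or a parameter.
- An action is internal, a broadcast $!!m$, or a reception $??m$.

All our protocols are *bounded*: each parameter comes with a nonempty interval whose endpoints are natural numbers. A *valuation* $p$ gives each parameter a rational value in its interval. The protocol is *closed* if all these intervals are closed.

In an *L/U-PTBP*, each parameter $\lambda$ is either an upper-bound parameter, used only in atoms $x<\lambda$ and $x\le\lambda$, or a lower-bound parameter, used only in atoms $x>\lambda$ and $x\ge\lambda$. A *U-PTBP* has only upper-bound parameters. An L/U-PTBP is *proper* if the guards of its receptions contain no parameter.

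### 2.3 Networks

A configuration on a graph $G$ gives each node a state and nonnegative real values for its clocks. Initially all nodes are in $q_0$ with all clocks at $0$.

In a step, all clocks first advance by a common delay, possibly zero. One node then takes an enabled internal or broadcast edge. If it broadcasts $m$, every neighbour that has an enabled edge labelled $??m$ must take one. The remaining nodes do not move. On $K_n$, this is the clique semantics of [ADFL19].

Fix a target state $q_f$. We write $G,p\models\mathcal N$ if some execution on $G$ under $p$ brings some node to $q_f$. We omit $p$ when there is no parameter.

**Problems considered.** The class $\mathcal C$ is fixed, and the input is $\mathcal N$ with its target.

- **EF-existence:** are there $G\in\mathcal C$ and a valuation $p$ such that $G,p\models\mathcal N$?
- **EF-universality:** is there $G\in\mathcal C$ such that $G,p\models\mathcal N$ for every valuation $p$?

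Without parameters the two problems coincide, and we speak of **EF**. An algorithm or a reduction may depend on $\mathcal C$ through a finite amount of data.

**Theorem 1 (known results).** *Over the class of cliques:*

1. *EF is decidable with one clock [ADRST11].*
2. *EF is undecidable with two clocks [ADRST11].*
3. *EF-universality is undecidable for one-clock U-PTBP with a single parameter, ranging over $(0,1]$ and occurring only on a broadcast edge [ADFL19, Theorem 5 and proof of Lemma 6].*

### 2.4 Monotonicity

**Lemma 1.** *If $H$ is an induced subgraph of $G$ and $H,p\models\mathcal N$, then $G,p\models\mathcal N$. If $G,p\models\mathcal N$, then the same holds for some component of $G$.*

*Proof.* For the first claim, the nodes outside $H$ never initiate a step. For the second, components do not communicate. ∎

One expects that increasing an upper-bound parameter can only add executions. This is stated for both semantics in [ADFL19, Lemma 3], but it fails on cliques.

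**Example 1.** Consider the following four edges, none of which resets the clock:

$$q_0\xrightarrow{\,!!a\,}q_1\xrightarrow{\,!!b\,}q_2,\qquad q_0\xrightarrow{\,x<\lambda,\ ??a\,}q_3,\qquad q_0\xrightarrow{\,x\le 1,\ ??b\,}q_f .$$

On a clique, a node that reaches $q_f$ must stay in $q_0$ when $a$ is sent, and must receive $b$ by time $1$. With at least two nodes, $q_f$ is therefore reachable exactly when $\lambda\le1$.

Properness restores monotonicity, and with it the usual arguments for L/U models [HRSV02, ADFL19]. Say that $p'$ is *more permissive* than $p$ if $p'\ge p$ on upper-bound parameters and $p'\le p$ on lower-bound parameters.

**Lemma 2.** *Let $\mathcal N$ be a proper L/U-PTBP.*

1. *If $G,p\models\mathcal N$ and $p'$ is more permissive than $p$, then $G,p'\models\mathcal N$.*
2. *Over any class, EF-existence for $\mathcal N$ reduces to EF with the same clocks. So does EF-universality if $\mathcal N$ is closed.*
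3. *EF-universality has the same answer over $\mathcal C$ and over $\mathcal C^\circ$.*

*Proof.* (1) The edge that initiates a step remains enabled, and the set of enabled receptions is unchanged.

(2) For existence, replace each parameter by the most permissive endpoint of its interval. If this endpoint is excluded, make the corresponding atoms strict. An execution under any valuation is an execution of the new protocol. Conversely, a finite execution of the new protocol tests finitely many atoms, so it remains an execution under a valuation close enough to the excluded endpoints. For universality with closed bounds, substitute the least permissive valuation.

(3) Suppose that each component of $G$ misses the target under some valuation. Some valuation is less permissive than all of these finitely many valuations, and under it $G$ misses the target. The converse follows from Lemma 1. ∎

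## 3 Bounded neighbourhood diversity

**Theorem 2.** *If $\mathrm{nd}$ is bounded on $\mathcal C^\circ$, then one-clock EF over $\mathcal C$ is decidable.*

*Proof.* Let $k$ be the bound. A *template* $T$ is a symmetric relation on $\{1,\dots,k\}$. For $\vec n\in\mathbb N^k$, let $T[\vec n]$ be the graph with $n_i$ nodes of type $i$, in which two distinct nodes are adjacent when their types are related by $T$. Every graph of $\mathcal C^\circ$ has this form.

Let $D_T$ be the set of $\vec n$ such that $T[\vec n]$ is empty or isomorphic to an induced subgraph of a graph of $\mathcal C$. This set is downward closed. By Dickson's lemma, it is a finite union of sets $\{\vec n:\vec n\le\vec m\}$ with $\vec m\in(\mathbb N\cup\{\omega\})^k$. By Lemma 1, it suffices to decide, for finitely many fixed pairs $(T,\vec m)$, whether $T[\vec n]\models\mathcal N$ for some $\vec n\le\vec m$.

We reduce this question to cliques. Each node starts in a waiting mode. There it counts, up to $m_i$, the announcements of each type $i$ for which $m_i$ is finite. It may announce a type $i$, provided that $m_i=\omega$ or it has heard fewer than $m_i$ announcements of $i$. It then enters $q_0$ without resetting its clock and runs $\mathcal N$. Each message of $\mathcal N$ is tagged with the type of its sender, and a node of type $j$ has reception edges only for tags $i$ with $(i,j)\in T$. A waiting node that hears a message of $\mathcal N$ moves to a sink.

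On a clique, at most $m_i$ nodes announce $i$, and all announcements precede the first broadcast of $\mathcal N$. Hence the nodes that announce a type perform an execution of $\mathcal N$ on some $T[\vec n]$ with $\vec n\le\vec m$. Every such execution is obtained by making all announcements at time $0$. We conclude by Theorem 1(1). ∎

## 4 Unbounded neighbourhood diversity

In this section, $\mathrm{nd}$ is unbounded on $\mathcal C^\circ$. All protocols have one clock $x$ and no parameter.

### 4.1 Isolating a leader

Our reductions begin with a *census*. It is specified by a finite set of roles, a symmetric *compatibility* relation on roles, and a condition for each role. A condition refers to the number of neighbours of each role, counted as $0$, $1$ or "at least $2$". The protocol is as follows.

1. Under the guard $x=0$, a node may broadcast a role of its choice, at most once. It then *has* this role.
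2. Every node counts the announcements that it receives, whether or not it has announced a role itself.
3. Under the guard $x=1$, a node whose counts satisfy the condition of its role may become *valid* and reset $x$.

There is no earlier reset. So announcements occur at time $0$, validations occur at time $1$, and the counts of a valid node are correct.

Only valid nodes take part in what follows. Each later message carries the role of its sender and is received only by nodes with a compatible role. After time $1$, communication is therefore broadcast in the *link graph*, which consists of the valid nodes and the edges of $G$ that join compatible roles.

**Lemma 3.** *There is a protocol, depending only on $\mathcal C$, that starts with a census, lets some valid nodes become* leaders *at time $2$, and has the following properties.*

1. *In every execution on a graph of $\mathcal C^\circ$, each component of the link graph contains at most one leader.*
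2. *For every $n$, some execution on some graph of $\mathcal C^\circ$ produces a leader whose component in the link graph has neighbourhood diversity at least $n$.*

The proof depends on whether $\mathrm{im}$ is bounded on $\mathcal C^\circ$. An *$n$-spider* consists of distinct vertices $h,a_1,\dots,a_n,b_1,\dots,b_n$ such that $h$ is adjacent to every $a_i$, and $a_i$ is adjacent to $b_j$ exactly when $i=j$. Other adjacencies are arbitrary.

**Lemma 4.** *Let $n\ge2$. A connected graph $G$ with $\mathrm{im}(G)>n^n$ contains an induced path with $n$ edges or an $n$-spider.*

*Proof.* Suppose that it contains neither. Fix a vertex and let $L_k$ be the set of vertices at distance $k$ from it. Shortest paths are induced, so $L_0,\dots,L_{n-1}$ cover $G$.

Call a set $A$ *private* if, for each $a\in A$, some vertex outside $A$ has $a$ as its only neighbour in $A$. We show by induction that a private subset of $L_k$ has size at most $n^k$. This is clear for $k=0$.

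Let $A\subseteq L_k$ be private, with $k\ge1$. A vertex of $L_{k-1}$ with $n$ neighbours in $A$ would be the centre of an $n$-spider. Take a minimal set $S\subseteq L_{k-1}$ such that every vertex of $A$ has a neighbour in $S$. Then $|A|\le n|S|$. By minimality $S$ is private, so $|A|\le n^k$.

Choosing one endpoint of each edge of an induced matching gives a private set, and subsets of private sets are private. Hence $\mathrm{im}(G)\le n\cdot n^{n-1}$, a contradiction. ∎

**Lemma 5.** *Lemma 3 holds if $\mathrm{im}$ is unbounded on $\mathcal C^\circ$.*

*Proof.* Use the roles $0,1,2,3$ and the arcs $0\to1\to2\to3\to1$. Two roles are compatible if an arc joins them. Role $0$ has no condition. A node of role $r\ne0$ requires exactly one neighbour whose role has an arc to $r$. A valid node of role $0$ may become a leader at time $2$, that is, under the guard $x=1$.

Orient the link graph along the arcs. All in-degrees are at most $1$, and leaders have in-degree $0$. A component with $k$ nodes has at least $k-1$ edges, so at most one of its nodes has in-degree $0$. This proves (1).

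For (2), let $n\ge3$ and apply Lemma 4. Give an induced path the roles $0,1,2,3,1,2,3,\dots$ In a spider, give role $0$ to $h$, role $1$ to each $a_i$, and role $2$ to each $b_i$. All other nodes stay silent. The conditions are satisfied, and the link graph is a path with $n$ edges or a star with $n$ rays of two edges. Its neighbourhood diversity is at least $n$. ∎

**Lemma 6.** *Lemma 3 holds if $\mathrm{im}$ is bounded on $\mathcal C^\circ$.*

*Proof.* **An extremal subgraph.** Let $s$ be the largest integer such that the graphs $G\in\mathcal C^\circ$ with $\mathrm{im}(G)\ge s$ have unbounded neighbourhood diversity. It exists, and $s\ge1$. By maximality, there is $n_0$ such that

$$G\in\mathcal C^\circ\ \text{ and }\ \mathrm{nd}(G)\ge n_0\quad\Longrightarrow\quad\mathrm{im}(G)\le s. \tag{1}$$

Take $G\in\mathcal C^\circ$ with $\mathrm{im}(G)\ge s$ and $\mathrm{nd}(G)\ge n_0$. Select the vertices of an induced matching of size $s$, then $n_0$ pairwise non-twin vertices, and for each pair of the latter a vertex that distinguishes them. Connect the selected vertices by shortest paths. These paths have bounded length, because every third edge of an induced path belongs to one induced matching. We obtain a connected induced subgraph whose size is bounded independently of $G$.

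There are finitely many such subgraphs up to isomorphism. So there is a connected graph $H$, with $\mathrm{nd}(H)\ge n_0$ and an induced matching $M$ of size $s$, that is an induced subgraph of graphs of $\mathcal C^\circ$ of arbitrarily large neighbourhood diversity. Extend $M$ to a rooted spanning tree $T$ of $H$.

**The protocol.** The roles are the vertices of $H$ and an extra role $*$. All roles are compatible with all roles, and $*$ has no condition. A node of role $r\in V(H)$ requires, for every $r'\in V(H)$, exactly one neighbour of role $r'$ if $rr'$ is an edge of $H$, and none otherwise.

A valid node of role $r\in V(H)$ is *confirmed* once it has received $\mathit{ok}_{r'}$ for every child $r'$ of $r$ in $T$. It may then broadcast $\mathit{ok}_r$. A confirmed node whose role is the root may become a leader at time $2$.

For property (2), take a graph of $\mathcal C^\circ$ that contains $H$ and has large neighbourhood diversity. The nodes of one copy of $H$ announce their names, and all other nodes announce $*$. The link graph can then be the whole graph, and the root of the copy can become a leader.

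**Uniqueness.** Consider an execution on $G\in\mathcal C^\circ$. Following the confirmations down from a leader gives a map $\sigma:V(H)\to V(G)$ that sends each $r$ to a valid node of role $r$, and each edge of $T$ to an edge of $G$.

We first show that $\mathrm{nd}(G)\ge n_0$. Let $r,r'$ be non-twins of $H$, say with $r''\notin\{r,r'\}$ adjacent to $r$ and not to $r'$. Then $\sigma(r)$ has a neighbour of role $r''$ and $\sigma(r')$ has none. This neighbour differs from both nodes, so they are not twins. Hence $\mathrm{nd}(G)\ge\mathrm{nd}(H)\ge n_0$, and implication (1) gives $\mathrm{im}(G)\le s$.

Suppose that a second leader gives a map $\sigma'$. If $\sigma(r)=\sigma'(r)$ and $rr'$ is an edge of $T$, then $\sigma(r')=\sigma'(r')$, since $\sigma(r)$ has only one neighbour of role $r'$. The two maps differ at the root, so they differ everywhere. As a node has only one role, both maps are injective and their images are disjoint.

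Thus $\sigma(M)\cup\sigma'(M)$ is a matching of size $2s$. Consider an edge of $G$ between two of its endpoints, of roles $r$ and $r'$. By validity, $rr'$ is an edge of $H$. It belongs to $M$ because $M$ is induced. The endpoint of role $r$ has only one neighbour of role $r'$, so the edge considered is its matching edge. The matching is therefore induced, and $2s\le s$, a contradiction. ∎

Lemmas 5 and 6 prove Lemma 3.

### 4.2 Walkers

A unique leader lets us program the network sequentially. A *walker* operates on a connected graph in which each node has one clock and a label from a finite set. Initially all labels are $\mathit{free}$ and all clocks equal $1$. The walker is a nondeterministic finite automaton whose transitions are *visits*. In one atomic step, a visit

- chooses a node that has a specified label and whose clock satisfies a specified guard;
- relabels this node, and possibly resets its clock;
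- applies to all its neighbours a specified rule that, according to the label of each neighbour, changes that label and possibly resets that neighbour's clock.

Time may pass between visits. The walker *accepts* the graph if it can reach its final state.

**Lemma 7.** *Given a walker $W$, one can effectively extend the protocol of Lemma 3 so that the following holds for every $G\in\mathcal C^\circ$. The target is reachable on $G$ if and only if some execution of the protocol of Lemma 3 on $G$ produces a leader whose component in the link graph is accepted by $W$.*

*Proof.* Each valid node stores its label. A leader creates a token, which stores the state of $W$. The holder of the token performs a visit to itself by one broadcast, and its neighbours apply the rule by unguarded receptions. When $W$ is in its final state, the holder may enter $q_f$.

To move the token, each node also has a flag.

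1. The holder broadcasts $\mathit{call}$, which lowers the flags of all its neighbours.
2. At any time, a node without the token may broadcast $\mathit{me}$ and raise its flag.
3. If the holder has received exactly one $\mathit{me}$ since its call, it may give up the token by broadcasting the state of $W$. A neighbour whose flag is raised then takes the token.

In step 3, every neighbour with a raised flag has sent $\mathit{me}$ since the call, so there is at most one such neighbour. By Lemma 3(1), a component never contains two tokens, and the visits performed in it form a run of $W$. Conversely, the token can reach any node of the component in zero time without changing labels or clocks. So every run of $W$ can be reproduced. ∎

### 4.3 Encoding a two-counter machine

Let $R$ be either adjacency or non-adjacency. An *$R$-ladder* of length $n$ consists of distinct vertices $a_0,b_0,\dots,a_{n-1},b_{n-1}$ such that $R(a_i,b_i)$ holds for all $i$, and $R(a_i,b_j)$ fails whenever $i<j$.

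**Lemma 8.** *If $\mathrm{nd}(G)\ge2^{6n}$, then $G$ has an $R$-ladder of length $n$ for one of the two choices of $R$.*

*Proof.* Let $X_0$ be a set of $2^{6n}$ pairwise non-twin vertices. Suppose that $i<6n$ and $|X_i|\ge2^{6n-i}$. Choose a vertex $a_i$ that distinguishes two members of $X_i$ other than itself. It splits $X_i\setminus\{a_i\}$ into two nonempty parts, its neighbours and its non-neighbours. Let $X_{i+1}$ be a largest part, which has size at least $2^{6n-i-1}$. Choose $b_i$ in the other part, and let $R_i$ be the relation that holds between $a_i$ and $b_i$.

For $j>i$ we have $b_j\in X_{i+1}$, so $b_j\ne b_i$ and $R_i(a_i,b_j)$ fails. Also $a_j\ne a_i$, since $a_j$ splits $X_j$ and $a_i$ does not.

Keep $3n$ indices with the same $R_i$. Each pair $\{a_i,b_i\}$ meets at most two other pairs, so a greedy choice leaves $n$ disjoint pairs. ∎

A *two-counter machine* is a deterministic program whose counters start at zero. An instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not. Halting is undecidable [Min67].

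**Lemma 9.** *From a two-counter machine $\mathbf M$ one can compute a walker with the following properties. If the walker accepts some graph, then $\mathbf M$ halts. If $\mathbf M$ halts, then the walker accepts every connected graph of sufficiently large neighbourhood diversity.*

*Proof.* The walker first guesses $R$. It gives six free nodes the labels $w,z,y_1,y_2,y_3,y_4$, and we use these names for their clocks as well.

A *block* is a sequence of visits that begins by resetting $w$ and ends by testing $w=0$. It takes place at a single instant. A *later block* also tests $w>0$ in its first visit, so it takes place strictly after the preceding block.

**The pool.** If $R$ is adjacency, the walker gives the label $\mathit{pool}$ to any number of free nodes. Otherwise, it labels one free node $\mathit{hub}$ and any number of free nodes $\mathit{cand}$. It then visits the hub and turns its $\mathit{cand}$ neighbours into pool nodes.

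When a unique node $a$ has the label $A'$, the operation *recruit* gives the label $B$ to all pool nodes $b$ such that $R(a,b)$, and resets their clocks.

- For adjacency, this is one visit to $a$.
- For non-adjacency, the walker first visits $a$ and changes $\mathit{pool}$ into $\mathit{pool}'$ among its neighbours. It then visits the hub, changing $\mathit{pool}$ into $B$ with a reset, and $\mathit{pool}'$ back into $\mathit{pool}$. This is correct because all pool nodes are neighbours of the hub.

**Initialization.** In a first block, the walker resets $z,y_1,\dots,y_4$. It also picks a free node $a_0$, labels it $A'$ and resets it. We measure time from this instant, $\varphi_0=0$.

It then performs the following later block for $i=0,\dots,n-1$, where $n$ is chosen nondeterministically:

> Test $z<1$. Recruit. Relabel $a_i$ from $A'$ to $A$. Pick a free node $a_{i+1}$, label it $A'$ and reset it.

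Let $\varphi_{i+1}$ be the time of this block. Finally, the walker relabels $a_n$ as free. We have $0=\varphi_0<\dots<\varphi_n<1$.

The *phase* of a node is the fractional part of the time of its last reset. The nodes labelled $A$ are $a_0,\dots,a_{n-1}$, and $a_i$ has phase $\varphi_i$. No pool node related to $a_i$ remains after the block at time $\varphi_{i+1}$. Therefore

$$b\text{ has label }B\text{ and }R(a_i,b)\quad\Longrightarrow\quad\text{the phase of }b\text{ is in }\{\varphi_1,\dots,\varphi_{i+1}\}. \tag{2}$$

**Refreshing.** From now on, between blocks, the walker may visit any node labelled $A$, $B$, $z$ or $y_k$, test that its clock equals $1$, and reset it. This preserves phases. There is one exception: $z$ cannot be refreshed between the two blocks of an advance, defined next.

**Advancing a pointer.** We say that $y\in\{y_1,\dots,y_4\}$ *points to $i$* if its phase is $\varphi_i$. Initially all four point to $0$. An *advance* of $y$ consists of two blocks, the second of which is a later block.

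1. Test $y=0$. Pick a node $a$ with label $A$ and clock $0$, and label it $A'$.
2. Test $z<1$. Pick a node $b$ with label $B$ and clock $0$, and label it $B'$. Check $R(a,b)$, reset $y$, and restore the labels $A$ and $B$.

To check $R(a,b)$, the walker visits $a$ and changes $B'$ into $B''$ among its neighbours. It must then visit a node labelled $B''$ if $R$ is adjacency, and a node labelled $B'$ otherwise.

Suppose that $y$ points to $i$ and that the two blocks are completed at times $t_1<t_2$. A clock can equal $0$ only at a time whose fractional part is its phase. So $t_1$ has fractional part $\varphi_i$, and $a=a_i$.

The last reset of $z$ took place at an integer time $m\le t_1$, and the test $z<1$ gives $t_2<m+1$. The phase of $b$ is thus $t_2-m>\varphi_i$. By (2), it equals $\varphi_{i+1}$. Hence **every completed advance moves $y$ from $i$ to $i+1$**.

**Comparing pointers.** A block that tests $y=0$ and $y'=0$ can succeed only if the two pointers are equal. A block that tests $y=0$ and $0<y'<1$ can succeed only if they differ.

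**Simulation.** The first counter is the index of $y_1$ minus the index of $y_2$. An increment advances $y_1$. A zero test compares $y_1$ with $y_2$, and its nonzero branch advances $y_2$. The second counter uses $y_3$ and $y_4$ in the same way. The walker accepts when it reaches the halting instruction. Every completed operation is exact, on any graph, so acceptance implies that $\mathbf M$ halts.

Conversely, suppose that $\mathbf M$ halts within $n$ steps and that $\mathrm{nd}(G)\ge2^{6(n+5)}$. Take an $R$-ladder of length $n+5$, and rename its last $n$ pairs $(a_0,b_0),\dots,(a_{n-1},b_{n-1})$. If $R$ is non-adjacency, the very first $a$-vertex of the ladder is adjacent to all these $b_i$, and we use it as the hub. The other vertices of the first five pairs provide $w,z,y_1,\dots,y_4$ and $a_n$.

Take $\{b_0,\dots,b_{n-1}\}$ as the pool, and let $\varphi_i=i/(n+1)$. By the ladder property, $a_i$ recruits exactly $b_i$, which gets phase $\varphi_{i+1}$. Refresh each clock as soon as it reaches $1$, before any block at that instant.

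Each operation can now be performed in a new time unit $[m,m+1)$. An advance from $i<n$ uses $a_i$ at time $m+\varphi_i$ and $b_i$ at time $m+\varphi_{i+1}$, and $z$ needs no refresh in between. The appropriate comparison succeeds at time $m+\varphi_i$ when $y$ points to $i$. No pointer exceeds $n$, so the walker accepts. ∎

**Theorem 3.** *For one-clock protocols, each of the following problems over $\mathcal C$ is decidable if and only if the components of the graphs of $\mathcal C$ have bounded neighbourhood diversity:*

1. *EF;*
2. *EF-existence for proper L/U-PTBP;*
3. *EF-universality for closed proper L/U-PTBP.*

*Proof.* Decidability follows from Theorem 2 and Lemma 2(2).

If $\mathrm{nd}$ is unbounded on $\mathcal C^\circ$, apply Lemma 7 to the walker of Lemma 9. If the resulting protocol reaches its target on a graph of $\mathcal C^\circ$, then $\mathbf M$ halts. If $\mathbf M$ halts, Lemma 3(2) provides a graph of $\mathcal C^\circ$ on which the target is reached. By Lemma 1, the answer is the same over $\mathcal C$. Problem (1) is a special case of the other two. ∎

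The reduction uses only the constants $0$ and $1$, and all its receptions are unguarded.

## 5 Several clocks and open bounds

### 5.1 Large components

**Lemma 10.** *From a proper L/U-PTBP $\mathcal N$ with at least one clock, one can compute a proper L/U-PTBP $\mathcal N'$ with the same clocks, parameters and bounds, such that for every valuation $p$:*

1. *if $K_n,p\models\mathcal N$ and $G$ has a vertex of degree at least $n$, then $G,p\models\mathcal N'$;*
2. *if $G,p\models\mathcal N'$, then $K_{|V(G)|},p\models\mathcal N$.*

*Proof.* Start with a census whose roles are *centre* and *leaf*, each compatible only with the other. A leaf requires exactly one neighbouring centre, and a centre has no condition. Each centre therefore communicates with its own group of leaves. At time $2$, a valid centre may broadcast $\mathit{start}$. Its valid leaves then reset all their clocks and run $\mathcal N$ from $q_0$, with broadcasts relayed as follows.

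A leaf takes an edge labelled $!!m$ by broadcasting $\mathit{req}_m$, with the same guard and resets. It then waits, and enters the target state of the edge when it hears a relay. On receiving $\mathit{req}_m$, the centre resets a clock $x$. It may then broadcast $\mathit{relay}_m$ under the guard $x=0$, after which it is ready for another request. If a second request arrives before the relay, the centre moves to a sink. Leaves that are not waiting treat $\mathit{relay}_m$ as $m$.

For (1), let a vertex and $n$ of its neighbours take part, and relay each request at once.

For (2), stop an execution when a leaf reaches $q_f$, and consider the group of this leaf. Between a request and its relay, no time passes, and the other leaves of the group take only internal edges. So the request can be postponed until just before the relay. A request that is never relayed can be deleted, since its sender does nothing afterwards. This gives an execution of $\mathcal N$ on a clique with at most $|V(G)|$ nodes, and Lemma 1 applies. ∎

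### 5.2 Components of bounded size

An *L/U-PTA* is an L/U-PTBP with only internal edges, run on one node. On a fixed graph, a proper L/U-PTBP is equivalent to an L/U-PTA by the product construction. Indeed, expressing that a neighbour cannot receive negates only parameter-free guards, and the resulting disjunctions can be split into separate edges.

We use two classical results.

- Languages of finite words defined in monadic second-order logic (MSO) are effectively regular [Büc60].
- A *distance automaton* is a nondeterministic finite automaton with weights $0$ and $1$ on its transitions. It gives each accepted word the least weight of an accepting run. Whether this value is bounded over all accepted words is decidable [Has82].

**Lemma 11.** *EF-universality is decidable for bounded L/U-PTA, with any number of clocks and with open or closed bounds.*

*Proof.* Scale time so that all constants and endpoints are integers. For rational $\varepsilon\in(0,1)$, let $p_\varepsilon$ give each parameter the least permissive endpoint of its interval, moved inwards by $\varepsilon$ if that endpoint is excluded. By monotonicity, universality holds exactly when the target is reachable under every $p_\varepsilon$.

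Under $p_\varepsilon$, an atom is either *exact*, of the form $x\bowtie c$, or *soft*, of the form $x\le c+\varepsilon$ or $x\ge c-\varepsilon$, with $c$ an integer. We may take soft atoms to be non-strict, because the non-strict atom for $\varepsilon/2$ implies the strict atom for $\varepsilon$.

**Encoding runs.** Given a finite run, insert a *tick* at each positive integer time up to its end, before any edge taken at that time. Number the events $0,\dots,n$, where event $0$ is the start and resets all clocks. Let $f_i$ be the fractional part of the time of event $i$.

For $i\ge1$, let $r(i,x)$ be the last event before $i$ that resets $x$, and let $k(i,x)$ be the number of ticks after $r(i,x)$ up to $i$. At event $i$, the value of $x$ is

$$k(i,x)+f_i-f_{r(i,x)}. \tag{3}$$

Encode the run by a word with one letter per event. For $i\ge1$, the letter gives the edge or tick and, for each clock $x$, the sign of $f_i-f_{r(i,x)}$. Add a last position $\top$, with $f_\top=1$.

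Any word $\pi$ of this format defines a system $O(\pi)$ of order constraints on unknowns $f_i$, with $f_0=0$ and $f_\top=1$:

- $f_0\le f_i<f_\top$ for every event $i$;
- $f_i=f_0$ for a tick, and $f_{i-1}\le f_i$ for an edge;
- the recorded sign conditions.

A solution gives nondecreasing event times, obtained by adding to $f_i$ the number of ticks up to $i$. By (3), the truth of every exact atom is determined by $\pi$.

A soft atom at event $i$ becomes $f_v-f_u\le d+\varepsilon$, where $\{u,v\}=\{i,r(i,x)\}$ and $d$ is an integer determined by $\pi$. It always holds if $d\ge1$, and it never holds if $d\le-2$.

Call $\pi$ a *sketch* if its edges form a path from $q_0$ to $q_f$, the system $O(\pi)$ has a solution, all exact atoms hold, and every soft atom has $d\ge-1$. The encoding of a run that reaches the target is a sketch.

**The cost of a sketch.** Build a directed graph on the positions of $\pi$.

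- Each constraint $f_v\le f_u$ or $f_v<f_u$ of $O(\pi)$ gives a *free* arc $u\to v$. An equality gives two arcs.
- A soft atom with $d=0$ gives a *paid* arc $u\to v$.
- A soft atom with $d=-1$ reads $f_v+(1-f_u)\le\varepsilon$. It gives the paid arcs $0\to v$ and $u\to\top$.

Each event creates at most $\beta$ paid arcs, for a constant $\beta\ge1$. Let $\mathrm{cost}(\pi)$ be the least size of a set $Y$ of events such that $\top$ is reachable from $0$ using free arcs and paid arcs created by $Y$. The cost is infinite if there is no such set. We claim that universality holds if and only if, for every $K$, some sketch has cost at least $K$.

In a run under $p_\varepsilon$, the value of $f$ does not increase along free arcs, and it increases by at most $\varepsilon$ along paid arcs. Applying this to a simple path from $0$ to $\top$ shows that the sketch of the run has cost at least $1/(\beta\varepsilon)$. This proves one direction.

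Conversely, let $\mathrm{cost}(\pi)\ge K>4$. Let $D(v)$ be the least number of paid arcs on a path from $0$ to $v$, possibly infinite, and put $g_v=\min(1,D(v)/K)$. Then $g_0=0$ and $g_\top=1$. Moreover, $g$ does not increase along free arcs, and it increases by at most $1/K$ along paid arcs.

Take a solution $f$ of $O(\pi)$ and set

$$f'=(1-1/K)\,g+f/K .$$

This is a solution of $O(\pi)$, including its strict constraints. It increases by at most $2/K$ along each paid arc, so all soft atoms hold for $\varepsilon=4/K$. The target is thus reachable under $p_{4/K}$, and the claim follows.

**Decision.** The relation $j=r(i,x)$ and the comparison of $k(i,x)$ with a constant are MSO-definable, and hence so are all arcs. The system $O(\pi)$ is solvable exactly when no cycle of free arcs uses a strict constraint. Reachability is MSO-definable too. Therefore the sketches form an effectively regular language, and so do the pairs $(\pi,Y)$ in the definition of the cost.

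Take an automaton for these pairs, let it guess $Y$, and give weight $1$ to the positions of $Y$. This distance automaton accepts the sketches of finite cost and computes their cost. Universality holds exactly when it rejects some sketch or its value is unbounded. Both conditions are decidable. ∎

**Theorem 4.** *Each of the following problems over $\mathcal C$ is decidable if and only if the components of the graphs of $\mathcal C$ have bounded size:*

1. *EF, EF-existence for proper L/U-PTBP, and EF-universality for closed proper L/U-PTBP, with any fixed number $k\ge2$ of clocks;*
2. *EF-universality for proper L/U-PTBP with open bounds allowed, with any fixed number $k\ge1$ of clocks.*

*Proof.* If the size is bounded, then $\mathcal C^\circ$ is finite up to isomorphism. By Lemmas 1 and 2, it suffices to examine the product automaton for each of its graphs. We use reachability in timed automata [AD94] for (1), and Lemma 11 for (2).

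Suppose that the size is unbounded. If $\mathrm{nd}$ is unbounded on $\mathcal C^\circ$, then Theorem 3 applies. Otherwise, the graphs of $\mathcal C^\circ$ have arbitrarily large classes of twins. By connectivity, a member of such a class has a neighbour, and this neighbour is adjacent to every member of the class other than itself. Degrees are therefore unbounded, and Lemma 10 reduces each problem over cliques to the same problem over $\mathcal C$. We conclude by Theorem 1(2) and (3). ∎

## 6 Parameters in receptions

We finally drop properness. This section, and only this section, relies on the following result of Tan and Wang [TW26, Theorem 1 and the dense-time remark after it].

Consider PTA with clocks $x,y$ and parameters $\lambda_1,\lambda_2$ ranging over $\mathbb N$. The initial state is never revisited, and its only edge tests $y=c$ for a positive integer $c$. Every other edge tests one of $x=1$, $x=\lambda_1$, $y=1$ and $y=\lambda_2$. Each edge resets exactly the clock that it tests. It is undecidable whether the target of such an automaton is reachable for some valuation.

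**Theorem 5.** *EF-existence over $\mathcal C$ for one-clock PTBP is decidable if no graph of $\mathcal C$ has an edge. Otherwise it is undecidable, already for closed U-PTBP with three parameters.*

*Proof.* If there is no edge, it suffices to consider one node. Applying an increasing bijection of $\mathbb R_{\ge0}$ that fixes the constants to the clock values and the parameter values maps runs to runs. So reachability depends only on the ordering of the parameters, the constants and $0$. It suffices to test one valuation for each of the finitely many orderings compatible with the bounds.

Now suppose that some graph of $\mathcal C$ has an edge, and take a PTA as above.

**Bounded rational parameters.** Replace the initial edge by $c$ successive edges that test $y=1$ and reset $y$. Before them, insert the following sequence, once for $j=1$ and once for $j=2$:

- a loop that tests $x=1$ and resets $x$;
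- an edge that tests $y=\lambda_j$ and resets $y$;
- an edge that tests $x=0$.

Starting from $x=y=0$, this sequence can be completed exactly when $\lambda_j\in\mathbb N$, and it ends with $x=y=0$.

Next, replace each test $x=1$ by $x=\delta\wedge x>0$, where $\delta$ is a new parameter, and do the same for $y$. The target is now reachable exactly when $\delta>0$ and $(\lambda_1/\delta,\lambda_2/\delta)$ is an accepting valuation of the original automaton. We may therefore let the three parameters range over $[0,1]$. Each edge still involves only one clock.

**Two nodes.** Use a census with roles $X$ and $Y$, each compatible only with the other. Each role requires exactly one neighbour of the other role. The components of the link graph are then single nodes or pairs, and both clocks of a pair are reset at time $1$.

The node of role $X$ simulates $x$, and its partner simulates $y$. One node holds the state of the automaton, initially the node of role $X$. It can execute edges that involve its own clock, or hand the state to its partner by a broadcast. The edges executed by a pair form a run of the automaton starting at time $1$. Every run can be obtained on the two ends of an edge of the graph, with all other nodes silent.

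**Upper bounds only.** It remains to implement a test $x=\lambda$, where $\lambda$ is one of the three parameters. The testing node broadcasts $\mathit{ask}$ and enters a state $s$. Its partner answers by broadcasting $\mathit{probe}$ and then $\mathit{done}$. The state $s$ has two edges:

$$s\xrightarrow{\,x<\lambda,\ ??\mathit{probe}\,}\mathit{sink},\qquad s\xrightarrow{\,??\mathit{done}\,}s'.$$

From $s'$, the node takes the original edge, with $x=\lambda$ replaced by $x\le\lambda$.

A node that reaches $s'$ had $x\ge\lambda$ when the probe was sent. So it can take the last edge only when $x=\lambda$. Conversely, when $x=\lambda$, the whole exchange can be performed in zero time. The resulting protocol is a closed one-clock U-PTBP. ∎

## 7 Conclusion

Table 1 gathers the results. Every nonempty class of static undirected topologies falls in exactly one column, according to the components of its graphs.

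| Protocols | Problem | No edge | Some edge, bounded size | Unbounded size, bounded nd | Unbounded nd |
|---|---|---|---|---|---|
| Proper L/U, 1 clock | existence; closed universality (Th. 3) | **D** | **D** | **D** | *U* |
| Proper L/U, 1 clock | universality, open bounds allowed (Th. 4) | **D** | **D** | *U* | *U* |
| Proper L/U, at least 2 clocks | existence; universality (Th. 4) | **D** | **D** | *U* | *U* |
| U, L/U or arbitrary, 1 clock | existence (Th. 5) | **D** | *U* | *U* | *U* |

**Table 1.** EF problems with bounded parameters (**D**: decidable; *U*: undecidable). The first and third rows also hold without parameters.

The positive result for cliques is thus essentially the only one for one-clock reachability. Whenever this problem is decidable over a class, the components are obtained from finitely many graphs by replacing vertices with cliques or independent sets, and the problem reduces to cliques.

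Several questions are not settled here. We have not classified EF-universality when parameters are unrestricted or may guard receptions, nor the AF problems of [ADFL19]. The main reduction uses strict guards and dense time, so it does not give the frontier for non-strict guards or for discrete time. It also uses symmetric, reliable links, and classifications for directed or lossy links would need other arguments.
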